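\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newcommand{\var}{{\sf var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Del}{\operatorname{Del}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{Thm}{Theorem}
\newtheorem{remk}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\LARGE{\bf Delaunay estimates of the Shannon entropy\\[2mm] and the critical exponent 4/3}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

{\small
{\bf Abstract} We study Miller's estimates of the differential entropy, which are built from the volumes of the Delaunay simplices of an i.i.d.\ sample in $\R^d$. For a density in $L^p$ with finite moments, they are shown to be asymptotically unbiased and $L^2$-consistent if $p>1$ for $d=2$, $p>4/3$ for $d=3$, and $p>2d/(d+1)$ for $d\geq4$. No smoothness, lower bound or regularity of the support is assumed. The exponent $4/3$ is exact: for $1<p<4/3$, a generic $L^p$ density on the unit ball of $\R^3$ has finite entropy, while the estimates tend to $-\infty$ along a subsequence. For large $d$ the critical exponent is below $2$ by a quantity of exact order $1/d$. The same statements hold for the linear growth of the expected size of the triangulation. The proofs rest on an inequality for spherical means obtained from the wave equation.}

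\vskip0.2cm
\noindent
{\small {\bf Key words} Shannon differential entropy; Delaunay triangulation; multivariate spacings; spherical means; maximal function; $L^2$-consistency}

\vskip0.2cm
\noindent
{\bf MSC (2020)} 62G20, 60D05, 60F25, 42B25

\section{Introduction}

The differential entropy of a random vector $\xi$ with density $f$ on $\R^d$ is
$$
H=H(f):=-\int_{\R^d}f(x)\log f(x)\,dx .
$$
Its estimation from independent copies $X_1,\ldots,X_N$ of $\xi$ is needed in goodness-of-fit testing, in feature selection and wherever mutual information is evaluated. Little is usually known about $f$, so it matters for which densities a given estimate works.

For the nearest neighbor estimate of L.F.Kozachenko and N.N.Leonenko \cite{KL} this is now well understood. A.Bulinski and D.Dimitrov \cite{BD} proved its asymptotic unbiasedness and $L^2$-consistency without smoothness, under conditions on analogues of the Hardy--Littlewood maximal function. L.Devroye and L.Gy\"orfi \cite{DG} showed that, for finite $H$, it is $L^1$-consistent exactly when $\e\log(1+|\xi|)<\infty$. For efficiency under smoothness assumptions see \cite{BSY}.

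On the line there is another classical method, based on spacings \cite{Vasicek}. E.G.Miller \cite{Miller} (see also \cite{LM}) carried it over to $\R^d$. He replaced spacings by Voronoi cells or Delaunay simplices, and $m$-spacings by unions of such cells, and suggested by analogy that the resulting estimates are consistent. It is pointed out in \cite{BD} that no theorems accompanied this proposal, and we know of none published since.

The Delaunay case has a specific difficulty. For $d\geq3$ the number of simplices is not controlled by $N$ and can be of order $N^{\lceil d/2\rceil}$. A small part of the sample may therefore produce almost all the summands of the estimate. R.Dwyer \cite{Dwyer} proved that the expected number of simplices is $O(N)$ for the uniform law on a ball. The same is known for a cube \cite{BDMS}, \cite{HH}. J.Erickson \cite{Er1}, \cite{Er2} gave deterministic bounds and examples in $\R^3$. These results do not cover general densities, even bounded ones.

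We show that the behavior of the Delaunay estimates is governed by the integrability of $f$. In $\R^3$ they are consistent for all compactly supported $L^p$ densities if $p>4/3$, and this fails if $p<4/3$. In every dimension some $p<2$ suffices. Thus there is a threshold which has no counterpart for the nearest neighbor estimate.

The vertices of a Delaunay simplex lie on a sphere that bounds an empty ball. So, besides the averages over balls used in \cite{BD}, one has to control averages over spheres. A large spherical mean next to a ball of small mass forces a sharp front in a solution of the wave equation, and conservation of energy limits the extent of such fronts. The use of $L^2$ smoothing for spherical means goes back to E.M.Stein \cite{Stein}. We also borrow the integration over circumscribed spheres from \cite{Dwyer}. The planarity of vertex figures, the passage to well-separated pairs of cubes and the example of two skew segments all appear in \cite{Er1}.

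Section 2 contains the definitions and two theorems. Consistency is proved in Section~3 and the counterexample is constructed in Section 4. Three lemmas are proved in the Appendix.

\section{Main results}

Let $d\geq2$ and $N\geq d+1$. We write $|E|$ for the volume of a set $E$, $B(z,r)$ for an open ball, $V_d:=|B(0,1)|$, $\|\cdot\|_p$ for the norm of $L^p(\R^d)$, and $p':=p/(p-1)$. The law of $\xi$ is $\p_\xi$.

For a finite set $\X\subset\R^d$ in general position, $\Del(\X)$ is the family of $d$-simplices with vertices in $\X$ whose open circumscribed ball is empty, i.e.\ contains no point of $\X$. If $\X$ has more than $d$ points, these simplices triangulate its convex hull. Put
$$
\Del_N:=\Del(\{X_1,\ldots,X_N\}),\qquad \nu_N:=\#\Del_N .
$$
For a Poisson process of unit intensity, let $c_d$ be the mean number of Delaunay simplices per unit volume and $W$ the volume of the typical simplex (\cite{SW}, Chapter 10). Set $\gamma_d:=-\e\log(c_dW)$. This constant is finite, and the formula for $\e W^s$, $s>-1$, in \cite{GT} makes it explicit. For instance $\gamma_2=\gamma+\log(2\pi)-2$, where $\gamma$ is the Euler constant. The centered Delaunay estimate is
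\begin{equation}\label{DN}
D_N:=\frac1{\nu_N}\sum_{T\in\Del_N}\log\big(\nu_N|T|\big)+\gamma_d .
\end{equation}
Introduce the exponents
$$
p_2:=1,\qquad p_3:=\frac43,\qquad p_d:=\frac{2d}{d+1}\quad(d\geq4).
$$

\begin{Thm}\label{th1}
Assume that $f\in L^p(\R^d)$ for some $p>p_d$ and that $\e|\xi|^k<\infty$ for all $k$. Then $H$ is finite and, for some $\varepsilon>0$,
\begin{equation}\label{mom}
\sup_N\frac1N\,\e\sum_{T\in\Del_N}\Big(\big(N(\diam T)^d\big)^{\varepsilon}+\big(N|T|\big)^{-\varepsilon}\Big)<\infty .
\end{equation}
Moreover, $\e|\nu_N/N-c_d|\to0$ and, for every $q\geq1$,
\begin{equation}\label{main}
\e|D_N-H|^q\to0,\qquad N\to\infty .
\end{equation}
In particular, $D_N$ is asymptotically unbiased and $L^2$-consistent.
\end{Thm}

A log-concave density is bounded and has exponentially decreasing tails, which gives the next statement.

\begin{cor}\label{cor1}
The conclusions of Theorem \ref{th1} hold in every dimension for all bounded densities with bounded support and for all log-concave densities, including the Gaussian ones.
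\end{cor}

The analogues of $m$-spacing estimates use unions of many cells and need no centering. We fix the following rule for merging cells. Split $\R^d$ into cubes $Q$ of side $h_N$, where $h_N\to0$ and $Nh_N^d\to\infty$. Call the lexicographically smallest vertex of a simplex its \emph{anchor}. Let $U_Q$ be the union of the simplices of $\Del_N$ anchored in $Q$, and let $\pi_Q$ be their number divided by $\nu_N$. Set
\begin{equation}\label{Dstar}
D_N^*:=\sum_{Q:\ \pi_Q>0}\pi_Q\log\frac{|U_Q|}{\pi_Q}.
\end{equation}
If $f$ vanishes outside a given convex body $K$, the Voronoi estimate $V_N^*$ is defined by the same formula. In that case $\pi_Q$ is the proportion of observations in $Q$, and $U_Q$ is the part of $K$ covered by their Voronoi cells.

\begin{cor}\label{cor2}
Let $f\in L^p(\R^d)$ vanish outside $K$ and let $q\geq1$. If $p>p_d$ then $\e|D_N^*-H|^q\to0$. If $p>1$ then $\e|V_N^*-H|^q\to0$.
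\end{cor}

For the Delaunay estimates a restriction on $p$ is unavoidable. For $d\geq3$ put $m_1:=\lfloor\frac{d-1}2\rfloor$, $m_2:=\lceil\frac{d-1}2\rceil$ and define $q_d$ by
\begin{equation}\label{qd}
1-\frac1{q_d}=\frac12\sqrt{\frac{m_1m_2}{(m_1+1)(m_2+1)}} .
\end{equation}
Thus $q_d=2(d+1)/(d+3)$ for odd $d$, and $q_3=p_3=4/3$.

\begin{Thm}\label{th2}
Let $d\geq3$ and $1<p<q_d$. There are $c>0$, a density $f\in L^p$ vanishing outside $B(0,1)$ and a sequence $N_k\to\infty$ such that
$$
\p\big(\nu_{N_k}\geq N_k^{1+c},\ \ D_{N_k}\leq-k,\ \ D^*_{N_k}\leq-k\big)\to1,\qquad k\to\infty .
$$
The densities with this property contain a dense $G_\delta$ subset of the space of all $L^p$ densities on $B(0,1)$.
\end{Thm}

\begin{remk}
\normalfont
These densities have finite entropy, and the Kozachenko--Leonenko estimate is consistent for them by \cite{DG}. Let $p_d^*$ be the infimum of the $p>1$ such that $D_N$ is consistent for all $L^p$ densities with bounded support. The two theorems give
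$$
p_2^*=1,\qquad p_3^*=4/3,\qquad q_d\leq p_d^*\leq p_d\quad(d\geq4),
$$
so $2-p_d^*$ is of exact order $1/d$. The same relations hold for the property $\e\nu_N=O(N)$. We do not settle the endpoint $p=4/3$ in $\R^3$, nor the exact value of $p_d^*$ for $d\geq4$.
\end{remk}

We conjecture that $p_d^*=q_d$ for odd $d$. For edges and bounded densities, the corresponding exponent $1-1/q_d=(d-1)/(2d+2)$ is indeed the exact one.

\begin{cor}\label{cor3}
Consider $N$ independent points of $[0,1]^d$ whose densities are bounded by $\kappa$. The expected number of Delaunay edges is at most $C(d)\,N\kappa^{(d-1)/(2d+2)}$. For odd $d$ the exponent of $\kappa$ cannot be decreased.
\end{cor}

Corollary \ref{cor2} is proved in Section 3 and Corollary \ref{cor3} in Section 4.

\section{Proof of Theorem 1}

Decreasing $p$ and using the H\"older inequality, we may assume that $p_d<p<2$ and
\begin{equation}\label{tail}
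\|f\,\ind\{|x|\geq t\}\|_p\leq C_k(1+t)^{-k},\qquad t\geq0,\ k\in\mathbb N .
\end{equation}
Since $\int f^p<\infty$ and $\int f^{1/2}<\infty$, we have $\int f|\log f|<\infty$. Constants $C$ may change from line to line. In Steps 1--3 they depend only on $d$, $p$ and the parameter $\eta$ introduced below.

By a \emph{sample with intensity $\lambda$} we mean a set formed by finitely many independent points, each of which may be absent, with subprobability densities $f_j$ such that $\sum_jf_j=\lambda$. This class is closed under restriction to Borel sets and under diffeomorphisms. We repeatedly use the fact that a Delaunay simplex or edge remains Delaunay when other points are deleted.

If $d+1$ of the indices are set aside, the remaining points avoid a ball $B$ with probability at most $\exp\{d+1-\int_B\lambda\}$. Hence, for measurable $g\geq0$,
\begin{equation}\label{mecke}
\e\sum g(y_0,\ldots,y_d)\leq e^{d+1}\int g(y_0,\ldots,y_d)\,e^{-\int_{B}\lambda}\prod_{i=0}^d\lambda(y_i)\,dy_i .
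\end{equation}
Here the sum runs over the ordered vertex sets of Delaunay simplices, and $B$ is the ball circumscribed about $y_0,\ldots,y_d$.

The proof has five steps. Step 1 is analytic. Steps 2--4 establish \eqref{mom}, and Step 5 identifies the limits.

\vskip0.3cm
{\it Step 1}. For an integrable $\lambda\geq0$ put
$$
\Lambda(z,r):=\int_{B(z,r)}\lambda(x)\,dx,\qquad \sigma(z,r):=\frac1r\int_{\partial B(z,r)}\lambda\,dS ,
$$
so that $\partial_r\Lambda=r\sigma$. For $\lambda_i$ we write $\Lambda_i,\sigma_i$. Let $0<\eta\leq1$. We call $\lambda_1,\lambda_2$ \emph{$\eta$-separated} if they vanish outside $B(0,1)$ and their supports lie on opposite sides of a slab of width $\eta$. We claim that in this case
\begin{equation}\label{key}
J(\lambda_1,\lambda_2):=\int_{\R^d}\int_{\eta/2}^1e^{-\Lambda_1-\Lambda_2}\,\sigma_1^d\,\sigma_2\,dr\,dz\leq C\|\lambda_1\|_2^{2(d-1)/d}.
\end{equation}
Note that the bound does not depend on $\lambda_2$.

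By mollification and the Fatou lemma, after halving $\eta$, we may assume that $\lambda:=\lambda_1$ is smooth and that its support has diameter at most $4$. After a rigid motion, the first coordinate satisfies $0\leq x_1\leq4$ on this support and $x_1\geq4+\eta$ on the support of $\lambda_2$.

Let $\Pi$ be a Poisson process with intensity $\lambda_2$ and let $\rho(z)$ be the distance from $z$ to $\Pi$. Then $\p(\rho(z)>r)=e^{-\Lambda_2(z,r)}$, so $\rho(z)$ has the subprobability density $r\sigma_2e^{-\Lambda_2}$. Since $e^{-\Lambda}\leq C(1+\Lambda)^{-2d}$, we get $J\leq C\,\e\int_Zg^d\,dz$, where
$$
Z:=\{z:\eta/2\leq\rho(z)\leq1\},\qquad g(z):=\frac{\sigma(z,\rho(z))}{(1+\Lambda(z,\rho(z)))^2}.
$$
Fix a nonempty realization of $\Pi$. The set $Z$ has diameter at most $4$. For almost all $z$ the nearest point of $\Pi$ is unique and equals $a(z)=z-\rho(z)\nabla\rho(z)$. Its first coordinate satisfies $a_1(z)\geq4+\eta$. Therefore, almost everywhere,
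$$
\frac{\partial}{\partial z_1}\big[\Lambda(z,\rho(z))\big]=\frac1{\rho(z)}\int_{\partial B(z,\rho(z))}(x_1-a_1(z))\,\lambda(x)\,dS(x)\leq-\eta\,\sigma(z,\rho(z)).
$$
Thus $\eta g$ is at most the $z_1$-derivative of $(1+\Lambda(z,\rho(z)))^{-1}$, a function which is nondecreasing in $z_1$ and takes values in $[0,1]$. Consequently
\begin{equation}\label{L1}
\int_Zg\,dz\leq C .
\end{equation}

For real $\phi\in C_c^\infty(\R^d)$ let $u_\phi(z,r)$ solve the wave equation $\partial_r^2u=\Delta_zu$ with $u(\cdot,0)=0$ and $\partial_ru(\cdot,0)=\phi$. Set $w_\phi:=\partial_ru_\phi$. The Fourier transform of $w_\phi(\cdot,r)$ is $\cos(r|\zeta|)\widehat\phi(\zeta)$, so $\|w_\phi(\cdot,r)\|_2\leq\|\phi\|_2$. The next two lemmas are proved in the Appendix.

\begin{Lem}\label{l1}
For $0\leq s\leq\eta/2$ one has $\int_Zw_\lambda(z,\rho(z)-s)^2\,dz\leq4\eta^{-2}\|\lambda\|_2^2$.
\end{Lem}

\begin{Lem}\label{l2}
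Let $k(s):=\min\{s^{-1/2},s^{-2}\}$ and $k_\delta(s):=\delta^{-1}k(s/\delta)$. For all $z\in\R^d$, $r\in[\eta/2,1]$ and $\delta>0$,
$$
\sigma(z,r)\leq\frac{C_1}{\delta}\,\Lambda(z,r)+C_1\delta^{(d-1)/2}\int_0^r|w_\lambda(z,r-s)|\,k_\delta(s)\,ds ,
$$
where $C_1=C_1(d,\eta)$.
\end{Lem}

Denote the last integral, taken at $r=\rho(z)$, by $\Phi_\delta(z)$. Then $\|\Phi_\delta\|_{L^2(Z)}\leq C\|\lambda\|_2$ uniformly in $\delta$. For the part $s\leq\eta/2$ this follows from Lemma \ref{l1} and the Minkowski inequality. In the other part $k_\delta(s)\leq1/s\leq2/\eta$, so that part is at most $C\int_0^1|w_\lambda(z,r)|\,dr$.

Given $t>0$, take $\delta=2C_1/t$. By Lemma \ref{l2}, $g(z)>t$ implies $C\Phi_\delta(z)>t^{(d+1)/2}$. The Chebyshev inequality and \eqref{L1} now give
$$
|\{z\in Z:g(z)>t\}|\leq C\min\big\{t^{-1},\ t^{-d-1}\|\lambda\|_2^2\big\}.
$$
Integrating against $t^{d-1}dt$ and splitting at $t=\|\lambda\|_2^{2/d}$, we obtain \eqref{key}.

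We also need an $L^p$ form of \eqref{key}. If $0<n:=\|\lambda_1\|_1\leq1$ then $\Lambda_1/n\leq1$, and so
$$
J(\lambda_1,\lambda_2)\leq e\,n^dJ(\lambda_1/n,\lambda_2)\leq Cn^{d-2+2/d}\|\lambda_1\|_2^{2(d-1)/d}.
$$
Using \eqref{key} when $n>1$, we have in all cases
\begin{equation}\label{key2}
J(\lambda_1,\lambda_2)\leq C\big(\|\lambda_1\|_1^{\theta}\,\|\lambda_1\|_2^{d-1}\big)^{2/d},\qquad0\leq\theta\leq1 .
\end{equation}
If $\lambda$ vanishes outside a fixed bounded set and $\|\lambda\|_p\leq A$, define its levels by $\lambda^{(0)}:=\lambda\ind\{\lambda\leq A\}$ and $\lambda^{(j)}:=\lambda\ind\{2^{j-1}A<\lambda\leq2^jA\}$, $j\geq1$. Then
\begin{equation}\label{levels}
\|\lambda^{(j)}\|_1\leq CA\,2^{-j(p-1)},\qquad\|\lambda^{(j)}\|_2\leq A\,2^{j(1-p/2)} .
\end{equation}
Since $e^{-\Lambda_1}\leq e^{-\Lambda_1^{(j)}}$, the Minkowski inequality yields $J(\lambda_1,\lambda_2)^{1/d}\leq\sum_jJ(\lambda_1^{(j)},\lambda_2)^{1/d}$. If $p>2d/(d+1)$, there is $\theta\in(0,1)$ with $\theta(p-1)>(d-1)(1-p/2)$. For this $\theta$, relations \eqref{key2} and \eqref{levels} give
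\begin{equation}\label{keyp}
J(\lambda_1,\lambda_2)\leq C\|\lambda_1\|_p^{2(d-1+\theta)/d}.
\end{equation}

{\it Step 2}. Consider a sample with intensity $\lambda_1+\lambda_2$, where $\lambda_1,\lambda_2$ are $\eta$-separated. For $k,l\geq0$ with $k+l=d-1$, a simplex has \emph{type $(k,l)$} if $k+1$ of its vertices lie on the first side of the slab and $l+1$ on the second. Let $\mathcal T$ be the family of Delaunay simplices of this type with circumradius at most $1$. Their circumradii are at least $\eta/2$.

We use the spherical Blaschke--Petkantschin formula (\cite{SW}, Theorem 7.3.1). If $y_i=z+ru_i$ with $|u_i|=1$, then
$$
dy_0\cdots dy_d=d!\,r^{d^2-1}\,|{\rm conv}(u_0,\ldots,u_d)|\,dz\,dr\,dS(u_0)\cdots dS(u_d).
$$
The simplex $T$ with vertices $y_i$ has volume $r^d|{\rm conv}(u_0,\ldots,u_d)|$. So the weight $|T|^{-1}$ cancels the only factor that couples the $u_i$, and \eqref{mecke} gives
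$$
\e\sum_{T\in\mathcal T}\frac1{|T|}\leq C\int_{\R^d}\int_{\eta/2}^1e^{-\Lambda_1-\Lambda_2}\sigma_1^{k+1}\sigma_2^{l+1}\,dr\,dz .
$$
Here $\sigma_1^{k+1}\sigma_2^{l+1}=(\sigma_1^d\sigma_2)^{k/(d-1)}(\sigma_2^d\sigma_1)^{l/(d-1)}$. Also $\sum_{T\in\mathcal T}|T|\leq V_d$, because the simplices do not overlap. By the Cauchy--Schwarz and H\"older inequalities and \eqref{key},
\begin{equation}\label{type}
\e\,\#\mathcal T\leq C\big(J(\lambda_1,\lambda_2)^kJ(\lambda_2,\lambda_1)^l\big)^{\frac1{2(d-1)}}\leq C\|\lambda_1\|_2^{k/d}\|\lambda_2\|_2^{l/d}.
\end{equation}

{\it Step 3}. Let $\X$ be a sample whose intensity $\lambda$ vanishes outside $Q_0:=[-5/2,5/2]^d$. Put $A:=\|\lambda\|_p$, and let $\nu$ be the number of $T\in\Del(\X)$ with $\diam T\geq1$. We show that
\begin{equation}\label{cube2}
\e\nu\leq C\|\lambda\|_2^{(d-1)/d}
\end{equation}
and that, for some $c=c(d,p)\in(0,1/2)$,
\begin{equation}\label{cubep}
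\e\nu\leq CA^{1-2c}\qquad\text{if }A\geq1 .
\end{equation}

Large circumscribed balls are handled by inversions. Put $R:=3\sqrt d$. For each of the $2d$ points $a=\pm\sqrt d\,(R+1)e_i$, where $e_i$ are the basis vectors, let $\iota_a(x):=(x-a)/|x-a|^2$. This map sends $Q_0$ into $B(0,1)$. On $Q_0$ it changes distances and norms of intensities by bounded factors only.

A ball $B$ with a boundary point in $Q_0$ lies in a half-space $\{x:(x,e)\leq R\}$ with $|e|=1$, and $(a,e)\geq R+1$ for one of our points $a$. Then $\iota_a(B)$ is a ball contained in $B(0,1)$. Thus, for each $T\in\Del(\X)$, at least one $\iota_a$ maps the vertices of $T$ to those of a simplex of $\Del(\iota_a\X)$ with circumradius at most $1$.

If $\diam T\geq1$, this new simplex has diameter bounded below. So the values of some coordinate at its vertices have a gap bounded below. Hence, for a suitable $\eta=\eta(d)$, one of the finitely many slabs $\{j\eta<x_i<(j+1)\eta\}$, $j\in\mathbb Z$, that meet $B(0,1)$ contains no vertex and has vertices on both sides. Delete the points in this slab and apply \eqref{type}. Summation over inversions, slabs and types gives \eqref{cube2}. With \eqref{keyp} in place of \eqref{key}, the same argument gives \eqref{cubep} for $d\geq4$.

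Now let $d\in\{2,3\}$ and $A\geq1$. We use the fact that a planar graph with $n$ vertices has at most $3n$ edges. For $d=2$, it follows that at most $6n$ triangles have two vertices in a given set of $n$ points. For $d=3$, the link of a vertex $x$ is planar and each triangle lies in at most two tetrahedra. So at most $6n$ tetrahedra contain $x$ and two vertices from a given set of $n$ other points.

Call an edge \emph{long} if its length is at least $1/2$. A simplex of diameter at least $1$ has a vertex at which two long edges meet. By the above, $\nu$ is at most $12$ times the number of long edges of $\Del(\X)$, so it suffices to count these.

Split $Q_0$ into a bounded number of small cubes. They can be chosen, together with $\eta=\eta(d)$, so that whenever two cubes $E_1,E_2$ contain points at distance at least $1/2$, their images under each $\iota_a$ are separated by a slab of width $\eta$. Fix such a pair and $i,j\geq0$. Let $\X_1,\X_2$ be the parts of $\X$ with intensities $\lambda_1:=\lambda^{(i)}\ind_{E_1}$ and $\lambda_2:=\lambda^{(j)}\ind_{E_2}$, and let $n_1,n_2$ be their sizes.

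Let $\nu_{k,l}$ be the number of simplices of type $(k,l)$ in $\Del(\X_1\cup\X_2)$, with any circumradius. For $d=2$, planarity gives $\nu_{1,0}\leq6n_1$. For $d=3$, it gives $\nu_{2,0}\leq6n_1(n_1-1)$ and $\nu_{1,1}\leq6n_1n_2$. The other types are symmetric. Together with \eqref{type}, applied after each inversion, we obtain
$$
\e\nu_{k,l}\leq C\min\big\{\|\lambda_1\|_1^k\|\lambda_2\|_1^l,\ \ \|\lambda_1\|_2^{k/d}\|\lambda_2\|_2^{l/d}\big\}.
$$
Define $t\in(0,1)$ by $(1-t)(p-1)=t(2-p)/(2d)$, and take the geometric mean of the two bounds with weights $1-t$ and $t$. The powers of $2$ in \eqref{levels} cancel, and we get
$$
\e\nu_{k,l}\leq CA^\beta,\qquad\beta:=(d-1)\Big(1-t\,\frac{d-1}d\Big)>0 .
$$
For $d=2$ clearly $\beta<1$. For $d=3$ the inequality $\beta<1$ means $t>3/4$, which is exactly the condition $p>4/3$.

Unless $n_1+n_2\leq d$, an edge of $\Del(\X)$ joining $\X_1$ to $\X_2$ belongs to one of the simplices just counted. There are also at most $n_1n_2$ such edges. So their expected number is at most $C\min\{A^\beta,A^22^{-(i+j)(p-1)}\}$. The sum over $i,j$ and the pairs of cubes is at most $CA^\beta(1+\log A)^2$. This completes the proof of \eqref{cubep}.

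We now add a negative moment of the volume. For the simplex $T$ with vertices $y_0,\ldots,y_d$, the number $d!\,|T|$ is the product of the distances from $y_i$ to the affine hull of $y_0,\ldots,y_{i-1}$. Hence $|T|^{-1/2}$ is integrable over $Q_0^{d+1}$. By \eqref{mecke} and the H\"older inequality,
\begin{equation}\label{crude}
\e\sum_{T\in\Del(\X)}|T|^{-s}\leq CA^{d+1},\qquad0\leq s\leq\frac1{2p'} .
\end{equation}
For $A\leq1$ we use \eqref{crude}. For $A\geq1$ we interpolate between \eqref{cubep} and \eqref{crude} with $s=1/(2p')$, by the H\"older inequality. For a sufficiently small $\varepsilon>0$ this yields
\begin{equation}\label{cube}
\e\sum_{T\in\Del(\X):\ \diam T\geq1}|T|^{-\varepsilon}\leq CG(A),\qquad G(A):=\min\{A^2,A^{1-c}\}.
\end{equation}
We fix such an $\varepsilon$, with $\varepsilon<\min\{c/2,\ p-1,\ 1/(2p')\}$.

\vskip0.3cm
{\it Step 4}. Denote the summand in \eqref{mom} by $\omega_N(T)$. Let $Q$ be a dyadic cube of side $\delta=2^j$, $j\in\mathbb Z$, and put $v:=N\delta^d$. Let $\mathcal T_Q$ consist of the $T\in\Del_N$ that have a vertex in $Q$ and satisfy $\delta\leq\diam T<2\delta$. Every simplex belongs to some $\mathcal T_Q$.

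The simplices of $\mathcal T_Q$ lie in the concentric cube $5Q$. Restrict the sample to $5Q$ and rescale it to $Q_0$. The new intensity has $L^p$ norm
$$
A_Q=v\Big(\delta^{-d}\int_{5Q}f^p\Big)^{1/p}.
$$
On $\mathcal T_Q$ we have $\omega_N(T)\leq C(v^\varepsilon+v^{-\varepsilon})(|T|/\delta^d)^{-\varepsilon}$. Thus \eqref{cube} gives
\begin{equation}\label{SQ}
S_Q:=\e\sum_{T\in\mathcal T_Q}\omega_N(T)\leq C(v^\varepsilon+v^{-\varepsilon})\,G(A_Q).
\end{equation}

For $\delta\leq1$ we use the truncated maximal function of \cite{BD}, applied to $f^p$:
$$
F(x):=\sup_{0<r\leq R}\Big(\frac1{V_dr^d}\int_{B(x,r)}f^p\Big)^{1/p}.
$$
For $x\in Q$ one has $A_Q\leq CvF(x)$. Also $|Q|=v/N$, and $v$ runs through a geometric progression. Since $\varepsilon<c$, we obtain
$$
\sum_{Q:\ \delta\leq1}S_Q\leq CN\int\sum_v\frac{v^\varepsilon+v^{-\varepsilon}}v\,G(vF(x))\,dx\leq CN\int\big(F^{1-\varepsilon}+F^{1+\varepsilon}\big)\,dx .
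$$
The last integral is finite. Indeed, for a unit cube $E$ and $0<q<p$, the weak type inequality of Hardy and Littlewood gives $\int_EF^q\leq C\|f\ind_{E+B(0,R)}\|_p^q$, and these bounds are summable by \eqref{tail}.

For $\delta>1$ we have $A_Q\leq Cv$, so $S_Q\leq Cv^{\varepsilon+1-c}$. Put $t_Q:=\delta+{\rm dist}(0,Q)$. Each $T\in\mathcal T_Q$ has a vertex of norm at least $t_Q/3$. So the argument that led to \eqref{crude} also gives
$$
S_Q\leq Cv^{\varepsilon+d+1}\|f\|_p^d\,\|f\,\ind\{|x|\geq t_Q/3\}\|_p .
$$
Take the geometric mean of these two bounds, with weight $c/(2d+2)$ on the second. The resulting power of $v$ is at most $1$, and $1\leq v\leq Nt_Q^d$. By \eqref{tail}, $S_Q\leq CNt_Q^{-d-1}$. The sum over all cubes of side $\delta$ is at most $CN\delta^{-d-1}$, which is summable over $\delta>1$. This proves \eqref{mom}.

\vskip0.3cm
{\it Step 5}. Relation \eqref{mom} makes long or flat simplices negligible. For the remaining ones a local law of large numbers holds, in the spirit of \cite{PY}. The precise statement is proved in the Appendix.

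\begin{Lem}\label{l3}
Let $\psi\equiv1$ or $\psi=\log$. Let $\mathcal Q_N$ be nonrandom partitions of $\R^d$ into $o(N)$ Borel sets. Then, as $N\to\infty$,
$$
\e\sum_{Q\in\mathcal Q_N}\Big|\frac1N\sum_{T\ \text{anchored in}\ Q}\psi(N|T|)-c_d\int_Q\e\psi\Big(\frac W{f(x)}\Big)f(x)\,dx\Big|\to0 .
$$
\end{Lem}

With the trivial partition, the lemma shows that, in $L^1$,
$$
\frac{\nu_N}N\to c_d,\qquad\frac1N\sum_T\log(N|T|)\to c_d(\e\log W+H).
$$
Hence
$$
D_N=\log\frac{\nu_N}N+\frac1{\nu_N}\sum_T\log(N|T|)+\gamma_d\to H
$$
in probability. Every observation is a vertex, so $\nu_N\geq N/(d+1)$. By the Jensen inequality,
\begin{equation}\label{expm}
e^{\pm\varepsilon(D_N-\gamma_d)}\leq\frac1{\nu_N}\sum_T(\nu_N|T|)^{\pm\varepsilon}\leq\frac CN\sum_T\omega_N(T).
\end{equation}
Thus $\sup_N\e e^{\varepsilon|D_N|}<\infty$, and \eqref{main} follows. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{cor2}}. Consider $D_N^*$ first. Put $Y_Q:=\log(|U_Q|/\pi_Q)$, with $Y_Q:=0$ if $\pi_Q=0$. Then $\sum_Q\pi_Qe^{Y_Q}\leq|K|$. By convexity,
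$$
\sum_Q\pi_Qe^{-\varepsilon Y_Q}\leq\frac1{\nu_N}\sum_T(\nu_N|T|)^{-\varepsilon}.
$$
Only $o(N)$ of the cubes meet $K$. So \eqref{expm} and Lemma \ref{l3} give
\begin{equation}\label{two}
\sup_N\e\sum_Q\pi_Qe^{\varepsilon|Y_Q|}<\infty,\qquad\e\sum_Q|\pi_Q-\p_\xi(Q)|\to0 .
\end{equation}

Let $x$ be a Lebesgue point of $f$ in the interior of $K$ with $f(x)>0$, and let $Q$ be the cube containing it. Fix a large integer $k$ and split $3Q$ into cubes of side $h_N/k$. Each of them has probability $(1+o(1))f(x)(h_N/k)^d$. Hence all of them contain observations with probability tending to one.

On this event $Q$ lies in the convex hull of the sample. Moreover, every empty ball whose closure meets $Q$ has radius at most $\sqrt d\,h_N/k$, since otherwise it would contain one of the small cubes. So $U_Q$ and $Q$ differ only within distance $2\sqrt d\,h_N/k$ of $\partial Q$. As $k$ is arbitrary, $|U_Q|/h_N^d\to1$ in probability.

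Also $\p_\xi(Q)/h_N^d\to f(x)$. With the second relation in \eqref{two}, this shows that $Y_Q\to-\log f(x)$ in the measure $\p\otimes\p_\xi$. By the first relation, truncating the $Y_Q$ at $\pm L$ changes $D_N^*=\sum_Q\pi_QY_Q$ by an amount which is small in $L^1$, uniformly in $N$, when $L$ is large. In the truncated sum we may replace $\pi_Q$ by $\p_\xi(Q)$ and use bounded convergence. Thus $D_N^*\to H$ in $L^1$. The first relation also bounds $\e e^{\varepsilon|D_N^*|}$, so the convergence holds in every $L^q$.

The same argument applies to $V_N^*$ once \eqref{two} is checked. The second relation holds because $\var\,\pi_Q\leq\p_\xi(Q)/N$. For the first, assume $p<2$ and take $\varepsilon:=p-1$. Let $\rho_1$ be the distance from $X_1$ to its nearest neighbor. The part of the Voronoi cell of $X_1$ in $K$ has volume at least $\rho_1^d/C$, so by convexity it suffices to bound $\e(N\rho_1^d)^{-\varepsilon}$.

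We have $V_d\rho_1^d\geq\p_\xi(B(X_1,\rho_1))/M_f(X_1)$, where $M_f$ is the Hardy--Littlewood maximal function. The numerator is independent of $X_1$ and is distributed as the minimum of $N-1$ independent uniform variables. Hence
$$
\e(N\rho_1^d)^{-\varepsilon}\leq C\int M_f^{p-1}f\leq C\|f\|_p^p .\qquad\square
$$

\section{Proof of Theorem 2}

Put $b_i:=2(d-m_i)/(m_ip')$ for $i=1,2$. By \eqref{qd}, the condition $p<q_d$ means $b_1b_2<1$, that is, $(1+b_1)^{-1}+(1+b_2)^{-1}>1$. Choose $a_i\in(0,(1+b_i)^{-1})$ and $c>0$ with $a_1+a_2=1+2c$.

Let $\mathcal F$ be the complete metric space of $L^p$ densities on $B(0,1)$. Let $\mathcal U_k$ consist of those $f\in\mathcal F$ such that, for some $N\geq\max\{k,d+1\}$,
$$
\p\big(\nu_N\geq N^{1+c},\ D_N\leq-k,\ D_N^*\leq-k\big)>1-1/k .
$$
For fixed $N$ this probability is continuous in $f$, so $\mathcal U_k$ is open. By the Baire theorem it suffices to show that $\mathcal U_k$ is dense.

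The densities $g$ that are bounded and bounded away from zero on $B(0,1)$ are dense in $\mathcal F$. For such $g$ and $0<s<1/200$, let $g_s$ be the normalized restriction of $g$ to the shell $\{10s<|x|<1\}$. Then $g_s\to g$ as $s\to0$. We show that $g_s$ lies in the closure of $\mathcal U_k$ for all small $s$.

\vskip0.3cm
{\it Step 1}. Write points as $(u,v,t)\in\R^{m_1}\times\R^{m_2}\times\R$. Put $\delta_i:=N^{-a_i/m_i}/\log N$ and $\tau_i:=\delta_i^2/100$. Consider the thin plates
\begin{gather*}
P_1:=\{|u|\leq1,\ |v|\leq\tau_1,\ |t-1|\leq\tau_1\},\\
P_2:=\{|u|\leq\tau_2,\ |v|\leq1,\ |t+1|\leq\tau_2\}.
\end{gather*}
Let $f_N$ be the mixture of the uniform densities on $sP_1$ and $sP_2$, with weights $N^{a_1-1}$ and $N^{a_2-1}$, and of $g_s$ with the remaining weight. The $L^p$ norm of the $i$-th term is
$$
N^{a_i-1}|sP_i|^{-1/p'}=N^{a_i(1+b_i)-1+o(1)}\to0 .
$$
So $f_N\to g_s$ in $L^p$. Take $N$ observations with density $f_N$.

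Call an observation in $sP_1$ \emph{isolated} if no other observation in $sP_1$ has its $u$-component within $s\delta_1$ of it. In $sP_2$ use $v$ and $s\delta_2$. The number of observations in $sP_i$ is binomial with mean $N^{a_i}$. The expected number of nonisolated ones is $O(N^{2a_i}\delta_i^{m_i})=o(N^{a_i})$. Hence, with probability tending to one, $sP_i$ contains at least $N^{a_i}/2$ isolated observations.

Any two isolated observations in different plates are joined by a Delaunay edge. To see this, rescale so that $s=1$, and let the points be $x=(u_x,v_x,t_x)\in P_1$ and $y=(u_y,v_y,t_y)\in P_2$. For $z=(u_x,v_y,t)$ the difference $|z-x|-|z-y|$ changes sign as $t$ runs over $[-1,1]$. Choose $t$ at which it vanishes.

The ball $B(z,|z-x|)$ lies in $B(0,5)$, so it misses the shell. For any other observation $x'\in P_1$,
$$
|z-x'|^2-|z-x|^2\geq|u_{x'}-u_x|^2-13\tau_1\geq\delta_1^2-13\tau_1>0 .
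$$
The same computation applies in $P_2$. So the ball is empty, as claimed. Consequently, with probability tending to one, at least $N^{1+2c}/C$ simplices have a vertex in a plate.

The other simplices are Delaunay simplices of the observations in the shell. By Theorem \ref{th1} applied to $g_s$, their expected number is $O(N)$. Thus, with probability tending to one, $\nu_N\geq N^{1+c}$ and at least half of all simplices have a vertex in a plate.

\vskip0.3cm
{\it Step 2}. With probability tending to one, every ball of radius $s$ inside the shell contains an observation. A ball of radius greater than $30s$ whose closure meets $B(0,1/2)$ contains such a ball. So every simplex meeting $B(0,1/2)$ has diameter at most $60s$.

The plates lie in $B(0,2s)$. Hence the simplices with a vertex in a plate lie in $B(0,62s)$. For large $N$, the unions $U_Q$ to which they belong lie in $B(0,123s)$.

Now $D_N-\gamma_d$ and $D_N^*$ are the entropies of the probability densities
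$$
\sum_T\frac{\ind_T}{\nu_N|T|}\qquad\text{and}\qquad\sum_Q\frac{\pi_Q\ind_{U_Q}}{|U_Q|}.
$$
Both are concentrated on $B(0,1)$ and give mass at least $1/2$ to $B(0,123s)$. By the Jensen inequality, applied on this ball and on its complement, the entropy of such a density is at most $\log(2V_d)+\frac d2\log(123s)$. For small $s$ this is less than $-k-|\gamma_d|$. Then $f_N\in\mathcal U_k$ for all large $N$, which completes the proof. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{cor3}}. Let $Q$ be a dyadic cube of side $\delta\leq\sqrt d$ meeting $[0,1]^d$, and put $v:=N\delta^d$. Restrict the points to $5Q$ and rescale as in Step 4 of Section 3. The resulting intensity $\lambda$ is bounded by $\kappa v$. Put $n_Q:=\|\lambda\|_1$. For fixed $\delta$ there are at most $CN/v$ such cubes, and $\sum_Qn_Q\leq CN$.

Consider the edges with an end in $Q$ and length in $[\delta,2\delta)$. Their expected number is at most $n_Q^2$. By \eqref{cube2} it is also at most $C(1+\|\lambda\|_2^{(d-1)/d})$. Since $n_Q\leq C\|\lambda\|_2$ and $\|\lambda\|_2^2\leq\kappa vn_Q$, it is at most
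$$
C\min\big\{n_Q^2,\ (\kappa vn_Q)^{\frac{d-1}{2d}}\big\}\leq Cn_Q(\kappa v)^{\frac{d-1}{3d+1}} .
$$
We sum over $Q$, using either the last expression or the concavity of the second term of the minimum. Scale $\delta$ then contributes at most
$$
CN\min\big\{(\kappa v)^{\frac{d-1}{3d+1}},\ \ \kappa^{\frac{d-1}{2d}}v^{-1/d}\big\}.
$$
Both terms equal $\kappa^{(d-1)/(2d+2)}$ when $v=\kappa^{(d-1)/(2d+2)}$. Summing two geometric series gives the upper bound.

For odd $d$ take $a_1=a_2=1$ in Step 1 above, and use the equal mixture of the uniform densities on the two plates, shifted into the cube. Then $\kappa=N^{(2d+2)/(d-1)+o(1)}$, while the expected number of edges is of order $N^2$. $\square$

\section{Appendix}

{\it Proof of Lemma \ref{l1}}. The function $\varrho:=\min\{(\rho-s)_+,1\}$ is $1$-Lipschitz and equals $\rho-s$ on $Z$. Let $\phi\in C_c^\infty$, $u=u_\phi$ and $w=w_\phi$. For $0\leq r\leq1$ these functions have compact support in $z$, and
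$$
\partial_r(w^2+|\nabla u|^2)=2\,{\rm div}(w\nabla u).
$$
Integration over $\{0<r<\varrho(z)\}$ gives the classical energy identity
$$
\int_{\R^d}\Big(|\nabla u+w\nabla\varrho|^2+(1-|\nabla\varrho|^2)w^2\Big)(z,\varrho(z))\,dz=\|\phi\|_2^2 .
$$
In particular, the function $\Psi_\phi(z):=(\partial_1u+w\,\partial_1\varrho)(z,\varrho(z))$ satisfies $\|\Psi_\phi\|_2\leq\|\phi\|_2$.

Next, $w_{x_1\phi}=r\,\partial_1u_\phi+z_1w_\phi$, because both sides solve the wave equation with Cauchy data $(x_1\phi,0)$. At $r=\varrho(z)$ this reads
$$
(z_1-\varrho\,\partial_1\varrho)\,w_\phi=w_{x_1\phi}-\varrho\,\Psi_\phi .
$$
Almost everywhere on $Z$ we have $z_1-\varrho\,\partial_1\varrho=a_1(z)+s\,\partial_1\rho\geq4+\eta/2$. Let $t_j$ be the $L^2(Z)$ norm of $w_{x_1^j\lambda}(z,\varrho(z))$. Taking $\phi=x_1^j\lambda$, we get
$$
(4+\eta/2)\,t_j\leq t_{j+1}+4^j\|\lambda\|_2,\qquad j\geq0 .
$$
The set $Z$ is bounded and $\sup|w_\phi|\leq C\|\widehat\phi\|_1\leq C\|\phi\|_{H^d}$. Therefore $t_j\leq C(\lambda)(j+1)^d4^j$, and $(4+\eta/2)^{-j}t_j\to0$. Iteration now gives
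$$
t_0\leq\sum_{j\geq0}\frac{4^j\|\lambda\|_2}{(4+\eta/2)^{j+1}}=\frac2\eta\,\|\lambda\|_2 .\qquad\square
$$

\vskip0.2cm
{\it Proof of Lemma \ref{l2}}. This is a one-sided pointwise interpolation inequality, of the kind studied in \cite{MS}. Put $\alpha:=(d-3)/2\geq-1/2$. The mean of $e^{ir(\zeta,u)}$ over the unit sphere is a constant multiple of $\int_0^1\cos(r|\zeta|t)(1-t^2)^\alpha dt$. Taking Fourier transforms in $z$, we find
$$
\sigma(z,r)=C(d)\int_0^rw_\lambda(z,t)\,(r^2-t^2)^\alpha\,dt .
$$
Fix $z$. Let $\Sigma(y):=\sigma(z,\sqrt y)$ for $y>0$ and $\Sigma(y):=0$ otherwise. Then $\Sigma\geq0$ and $\int_{-\infty}^{r^2}\Sigma(y)\,dy=2\Lambda(z,r)$.

Choose a polynomial $\chi$ with $\int_0^1\chi=1$ and $\int_0^1v^j\chi(v)\,dv=0$ for $1\leq j\leq d$. Set
$$
\mathcal K(y):=y_+^\alpha-\int_0^1\chi(v)(y-v)_+^\alpha\,dv,
$$
where $y_+^\alpha:=0$ for $y\leq0$. Then $\mathcal K=0$ on $(-\infty,0]$ and $|\mathcal K|\leq Ck$ on $(0,\infty)$. This bound is clear for $y\leq2$, and for $y>2$ it follows from the Taylor formula and the vanishing moments. We have
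$$
\sigma(z,r)=\int_0^1\chi(v)\,\Sigma(r^2-\delta v)\,dv+C(d)\,\delta^\alpha\int_0^rw_\lambda(z,t)\,\mathcal K\Big(\frac{r^2-t^2}\delta\Big)dt .
$$
Since $\Sigma\geq0$, the first term is at most $C\Lambda(z,r)/\delta$. In the second term $r^2-t^2\geq\eta(r-t)/2$, so the kernel is at most $Ck((r-t)/\delta)$ in absolute value. The substitution $s=r-t$ gives the claim. $\square$

\vskip0.3cm
{\it Proof of Lemma \ref{l3}}. Fix $L>1$. Call $T$ \emph{regular} if $N(\diam T)^d\leq L$ and $N|T|\geq1/L$. For all $T$ we have $|\psi(N|T|)|\leq C\omega_N(T)^{1/2}$, and for irregular $T$ we have $\omega_N(T)\geq L^\varepsilon$. By \eqref{mom}, discarding the irregular simplices changes the expression in the lemma by at most $CL^{-\varepsilon/2}$.

Let $\Theta_Q$ be the sum of $\psi(N|T|)$ over the regular simplices anchored in $Q$. Regular simplices have circumradius at most $C_LN^{-1/d}$ and volume at least $1/(LN)$, and they do not overlap. So at most $C_L$ of them contain a given point in their closed circumscribed ball.

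When one observation is replaced, each simplex that appears or disappears has the old or the new point in its closed circumscribed ball. Hence the vector $(\Theta_Q)$ changes by at most $C_L$ in norm. By the Efron--Stein inequality, $\sum_Q\var\,\Theta_Q\leq C_LN$. Therefore
$$
\frac1N\sum_Q\e|\Theta_Q-\e\Theta_Q|\leq\big(C_L\,\#\mathcal Q_N/N\big)^{1/2}\to0 .
$$

It remains to treat the means. For $y=(y_1,\ldots,y_d)\in(\R^d)^d$ let $T_y:={\rm conv}(0,y_1,\ldots,y_d)$, and let $B_y$ be its circumscribed ball. Let $\mathcal Y$ be the set of $y$ such that $T_y$ is nondegenerate and anchored at $0$. Let $\mathcal Y_L$ be its subset where $(\diam T_y)^d\leq L$ and $|T_y|\geq1/L$. Then $\e\Theta_Q/N=\int_Q\mu_N(x)f(x)\,dx$, where
$$
\mu_N(x):=\binom{N-1}dN^{-d}\int_{\mathcal Y_L}\psi(|T_y|)\big(1-\p_\xi(x+N^{-1/d}B_y)\big)^{N-d-1}\prod_{i=1}^df(x+N^{-1/d}y_i)\,dy .
$$
This is the conditional mean, given $X_1=x$, of the sum over the regular simplices anchored at $X_1$. So $|\mu_N|\leq C_L$.

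At a Lebesgue point $x$, the functions $f(x+N^{-1/d}\,\cdot)$ converge to the constant $f(x)$ locally in $L^1$. Hence
$$
\mu_N(x)\to\frac{f(x)^d}{d!}\int_{\mathcal Y_L}\psi(|T_y|)\,e^{-f(x)|B_y|}\,dy ,
$$
and by boundedness this convergence also holds in $L^1(\p_\xi)$. By the Mecke formula and scaling, the last expression with $\mathcal Y$ in place of $\mathcal Y_L$ equals $c_d\e\psi(W/f(x))$. Since $\e|\log W|<\infty$ and $\int f|\log f|<\infty$, the error of this replacement tends to zero in $L^1(\p_\xi)$ as $L\to\infty$. $\square$

\end{document}
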